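# Learning-Augmented Online Bipartite Matching with an Unknown Number of Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For online bipartite matching in random order, Choo et al. (ICML 2024) and Burathep, Erlebach and Moses (SOFSEM 2026) turn an untrusted prediction of the vertex types into an algorithm that is $(1-o(1))$-consistent and $(\beta-o(1))$-robust, where $\beta$ is the competitive ratio of a baseline algorithm. Both take the number $n$ of arrivals on trust. We ask whether this is necessary. We show that the same consistency and robustness can be obtained from a predicted *distribution* of types alone, with no information about $n$. The error terms vanish as the optimum grows, even if it is sublinear in $n$. Knowing $n$ does matter for smoothness. If the predicted matching has size at least $\alpha n$, we recover the smoothness bound of Burathep et al. for prediction errors up to $\tau$, at a cost of $O(\tau/\alpha)$ in robustness. We prove that, without knowledge of $n$, a loss of this order against the baseline is unavoidable on some instances.

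## 1 Introduction

In online bipartite matching, one side of a graph is given and the vertices of the other side appear one at a time. Each must at once be assigned to a free neighbor or discarded, and the aim is a large matching. The Ranking algorithm has the optimal ratio $1-1/e$ in adversarial order [11] and ratio at least $0.696$ in uniformly random order [15]. It does not need to know how many vertices will arrive.

Predictions allow much better results in random order. Choo et al. [4] assume a prediction of how many vertices of each type (neighborhood) will appear. They check it on a short prefix, and then follow either a maximum matching of the predicted graph or a baseline. Burathep, Erlebach and Moses [3] extend this to predicted matchings of any size $\hat n\ge\alpha n$. In both papers the error is $L_1(p,q)$, the distance between the true and predicted *proportions* of the types. This quantity ignores the horizon $n$, which is supplied separately and assumed correct. Yet a forecast can be right about the composition of demand and wrong about its volume. This leads to our question.

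> *Can consistency and robustness be achieved together if the algorithm is given only the distribution $q$, and the input may end at any time?*

There are reasons for doubt. If the arrivals are independent samples from a known $q$, no algorithm beats $0.823$ [16]. A consistent algorithm must therefore exploit that the arrivals exhaust a finite population, whose size it is not told. Moreover, if a correctly predicted input is cut short, no test can notice this before the end.

We show that the answer is nevertheless yes, and we identify what is lost.

1. **Consistency and robustness do not need the horizon** (Theorem 8). One can obtain a $1-o(1)$ fraction of the optimum $n^*$ whenever $p=q$, while staying within $o(n^*)$ of any given online algorithm on every instance. No assumption $\hat n\ge \alpha n$ is required.
2. **Smoothness is available at a cost** (Theorem 2). For $\hat n\ge\alpha n$ and $L_1(p,q)\le\tau$, one can obtain the ratio $1-\frac{2L_1(p,q)}{2\alpha+L_1(p,q)}-o(1)$ of [3], with robustness $\beta-O(\tau/\alpha)$.
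3. **Measured against the baseline, this cost is tight** (Theorem 10). Without the horizon, tolerating error $\tau$ forces a loss of $\Omega(\tau/\alpha)\,n^*$ against Ranking on some badly predicted instance.

The main new tool is a procedure, Guard, that edits the decisions of an arbitrary online algorithm. It follows the prediction for all long horizons simultaneously, and it loses nothing if the predicted input is cut short.

Sections 1.1–1.3 give notation and background. Section 2 presents the algorithm behind the second result. Section 3 derives the first result from it, and Section 4 proves the third. Section 5 lists open questions.

### 1.1 Preliminaries

The input is a bipartite graph $G=(U\cup V,E)$. The set $U$ is known, and the $n=|V|$ online vertices arrive in uniformly random order. There is no relation between $n$ and $|U|$. An algorithm is *horizon-oblivious* if it receives no information about $n$. Baseline denotes a horizon-oblivious algorithm whose expected matching size is at least $\beta$ times the optimum on every graph, for example Ranking with $\beta=0.696$.

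The *type* of an online vertex is its neighborhood $t\subseteq U$. When we delete offline vertices, the online vertices keep their original types as labels. Our arguments use only that the label is visible and determines the neighborhood.

Let $c^*(t)$ be the number of vertices of type $t$, let $c_s(t)$ be their number among the first $s$ arrivals, and let $p=c^*/n$. The prediction is a distribution $q$ on types. *Consistency* is the competitive ratio on instances with $p=q$, and *robustness* is the ratio on all instances.

For a nonnegative vector $x$, let $\mu(x)$ be the maximum value of a fractional matching in which type $t$ has supply $x(t)$ and each offline vertex has capacity one. We also write $\mu(H)$ for the matching number of a graph $H$. Put $n^*=\mu(c^*)$ and $\hat n=\mu(nq)$. If $nq$ is integral, $\hat n$ is the predicted matching size of [3]. The ratio $\mu(sq)/s$ is nonincreasing in $s$.

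We use the one-sided distance $d(x,y)=\sum_t (x(t)-y(t))^+$. It obeys the triangle inequality, and it equals $\frac12\|x-y\|_1$ when $x$ and $y$ have the same sum. Clearly
$$\mu(x)\le\mu(y)+d(x,y).\tag{1}$$
For $s\le s'\le n$ we have $\mathbb E[c_s/s\mid c_{s'}]=c_{s'}/s'$, so Jensen's inequality gives
$$\frac{\mathbb E\,d(c_s,sq)}{s}\ \ge\ \frac{\mathbb E\,d(c_{s'},s'q)}{s'}\ \ge\ d(p,q).\tag{2}$$
Suppose $f$ depends on the set of the first $s$ arrivals and changes by at most one when one element is exchanged. Azuma's inequality then gives
$$\Pr[\,|f-\mathbb Ef|>\varepsilon s\,]\le 2e^{-\varepsilon^2s/2}.\tag{3}$$
We use the same estimator as [3, 4].

**Theorem 1** (Jiao, Han and Weissman [10], in the form given in [4]). *Let $q'$ be a known and $p'$ an unknown distribution on a domain of size $r$. One can estimate $L_1(p',q')$ within $\pm\varepsilon$, with probability at least $1-\delta$, from a Poisson-distributed number of independent samples of $p'$ whose mean is $O\big(\frac{r\log(1/\delta)}{\varepsilon^2\log r}\big)$.*

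### 1.2 Related Work

#### 1.2.1 Matching and Allocation with an Unknown Horizon

Peng and Tang [18] recently improved the random-order ratio to $0.698$, assuming that $n$ is known. When every offline vertex has a large capacity, a balancing rule is near-optimal in random order without predictions [17]. Our setting has unit capacities.

For general online resource allocation, Balseiro, Kroer and Kumar [1] show that an unknown horizon rules out any constant ratio. They also give trade-offs for an untrusted prediction of the horizon. Their requests are independent and have general rewards.

#### 1.2.2 Matching with Predictions

In adversarial order, $1$-consistency limits robustness to $1/2$ [4]. Trade-offs for fractional matching are given in [5, 14]. In semi-online matching [13], a known part of the input is guaranteed to arrive. We know of no earlier result that combines near-perfect consistency with the baseline's robustness for an unknown horizon.

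Two of our ingredients are classical. The decomposition in Lemma 3 is Fujishige's lexicographically optimal base [7], closely related to optimal semi-matchings [9] and the matching skeleton [8, 13]. The removal of tight Hall sets in Guard is the crown reduction from kernelization [6], applied online.

### 1.3 Comparison with the Result of Burathep et al. [3]

We take from [3, 4] the idea of testing on a prefix, the simulation of sampling with replacement, and the bound $n^*\le\hat n+\frac n2L_1(p,q)$.

Their algorithm cannot simply be run with a guess $\lambda$ for $n$. Suppose the prediction consists of $\lambda$ distinct types forming a dense random graph with $\alpha\lambda$ offline vertices, and a random $\alpha$-fraction of these types arrives. The test sees exactly what it would see on the full input, so it accepts. Following a fixed maximum matching then yields about $\alpha^2\lambda$ edges, while the optimum is about $\alpha\lambda$. Guard is designed to remove this failure.

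Burathep et al. ask whether their results extend to matchings of sublinear size. Theorem 8 answers this for consistency and robustness. When $n$ is known, their smoothness result remains stronger than ours, because it tolerates a constant error at no constant cost. Theorem 10 explains this difference.

## 2 Learning-Augmented Algorithm and Analysis

The algorithm starts by copying a simulated online algorithm $\mathcal A$, normally Baseline. We call the decisions of $\mathcal A$ *suggestions* and denote its matching by $M_{\mathcal A}$.

Meanwhile the algorithm examines candidate scales $\lambda$. Long before time $\lambda$, it forecasts whether the arrivals will stay almost within the counts $\lambda q$ until that time, *for as long as they continue*. If so, it starts Guard. It never needs to decide whether $n$ is below or above $\lambda$. Once the predicted matching is small compared with the number of arrivals, even a small error can dominate the optimum, so the algorithm returns to Baseline.

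> **Algorithm 1: Forecast-and-Guard**
>
> **Input:** $q$, constants $\alpha\in(0,1]$ and $\tau\in(0,\alpha/25]$, and the suggestions of $\mathcal A$.
>
> **Initialization:** Let $\Lambda=\{\lceil(1+\tau)^j\rceil:j\ge0\}$, and let $N$ be the largest integer with $\mu(Nq)\ge\alpha N$. The *candidates* are the $\lambda\in\Lambda$ with $\lambda_0\le\lambda\le N$, where the constant $\lambda_0$ is fixed in Section 2.2. Put $k_\lambda=\lceil\lambda/\log\log\lambda\rceil$. Draw $z$ uniformly from $[3\tau,4\tau]$.
>
> **Phase 1.** Follow the suggestions. For each candidate $\lambda$ in increasing order, compute its score (Section 2.2) after arrival $k_\lambda$. If the score is at most $z$, *accept* $\lambda$ and go to Phase 2.
>
> **Phase 2.** Delete the matched offline vertices. Process the next $N$ arrivals with Guard$(\lambda)$ (Algorithm 2).
>
> **Phase 3.** Delete the matched offline vertices. Process all further arrivals with a fresh copy of Baseline.

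**Theorem 2.** *Forecast-and-Guard does not use $n$, and its matching $M$ has the following properties.*

1. *If $\hat n\ge\alpha n$ and $L_1(p,q)\le\tau$, then $\mathbb E|M|\ge\big(1-\frac{2L_1(p,q)}{2\alpha+L_1(p,q)}-o(1)\big)n^*$ as $n\to\infty$.*
2. *If $\hat n\ge\alpha n$, then $\mathbb E(|M_{\mathcal A}|-|M|)^+\le O(\tau/\alpha)\,n^*$.*
3. *If $\mathcal A$ is Baseline, then $\mathbb E|M|\ge(\beta-O(\tau/\alpha))\,n^*$ on every instance.*

*The implied constants are absolute, and the $o(1)$ term depends only on $n,\alpha,\tau$. Parts 1 and 2 hold for any suggestions that form a matching and do not depend on the random choices of Forecast-and-Guard.*

Section 2.1 analyzes Guard, Section 2.2 the scores, and Section 2.3 the return to Baseline. Section 2.4 proves the theorem.

### 2.1 Following the Prediction Safely

We first assign offline vertices to types in a way that suits every horizon.

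**Lemma 3.** *There are a vector $y\ge0$ and random, pairwise disjoint* reserves *$R_t\subseteq t$ with the following properties. Call $t$* crowded at $s$ *if $y(t)<sq(t)$, and let $U_s$ be the set of neighbors of the types crowded at $s$.*

1. *$|R_t|\in\{\lfloor y(t)\rfloor,\lceil y(t)\rceil\}$ and $\mathbb E|R_t|=y(t)$.*
2. *For every $s>0$, the reserves of the types crowded at $s$ partition $U_s$.*
3. *For every $s>0$, $\mu(sq)=\sum_t\min\{y(t),sq(t)\}$.*

*Proof.* Types with $q(t)=0$ get $y(t)=0$ and $R_t=\emptyset$. Let each offline vertex $u$ adjacent to the support of $q$ divide one unit among its adjacent types in that support, giving $x(t,u)$ to type $t$. Put $y(t)=\sum_u x(t,u)$, and choose $x$ to minimize $\sum_t y(t)^2/q(t)$.

If $x(t,u)>0$, then $t$ minimizes $y(t)/q(t)$ among the supported types adjacent to $u$. Otherwise, shifting a little mass would lower the objective. Hence the vertices of $U_s$ give only to types crowded at $s$, and these types receive only from $U_s$.

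Consider the nonnegative vectors supported within the support of $x$ in which each such $u$ gives one unit and each $t$ receives between $\lfloor y(t)\rfloor$ and $\lceil y(t)\rceil$. By total unimodularity they form an integral polytope. Write $x$ as the mean of a random integral point of this polytope, and let $R_t$ be the set of vertices that give to $t$ at that point. This proves parts 1 and 2.

Scaling down $x$ type by type gives "$\ge$" in part 3. The set $U_s$ and the types not crowded at $s$ cover all edges. The total capacity and supply of this cover is $\sum_t\min\{y(t),sq(t)\}$, which gives "$\le$". ∎

For an integer $a$, the functions $\min\{a,\cdot\}$, $(a-\cdot)^+$ and $(\cdot-a)^+$ are linear between consecutive integers. Their expectations are therefore unaffected by the rounding in part 1. In particular, for every integral $c\ge 0$ and every $s>0$,
$$\mathbb E\sum_t\min\{c(t),|R_t|\}=\sum_t\min\{c(t),y(t)\}\ge\mu(sq)-d(sq,c).\tag{4}$$

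In Guard$(\lambda)$, "crowded" means crowded at $\lambda$. Uncrowded types use their reserves. Crowded types follow the suggestions until Hall's condition makes them indispensable.

> **Algorithm 2: Guard$(\lambda)$**
>
> **Initialization:** Sample the reserves. For each crowded $t$, sample $\xi_t$ uniform in $[0,1)$, coupled so that $|R_t|=\lfloor y(t)+\xi_t\rfloor$. Create $h(t)=\lfloor\lambda q(t)+\xi_t\rfloor$ *slots* with the neighborhood of $t$. The $j$-th arrival of type $t$ fills the $j$-th slot, if there is one. Let $W$ be the set of all slots, and let $U'=U_\lambda$.
>
> **Before each arrival:** While some nonempty $B\subseteq U'$ has exactly $|B|$ neighbors in $W$, *freeze* a perfect matching between $B$ and these slots. Remove its endpoints from $U'$ and $W$.
>
> **When $v$ of type $t$ arrives:**
> 1. If $t$ is not crowded, match $v$ to a uniformly random free vertex of $R_t$, if there is one.
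> 2. If $v$ fills a frozen slot, match $v$ to the partner of that slot.
> 3. If $v$ fills a slot in $W$, remove the slot from $W$. If a partner $u$ is suggested, match $v$ to $u$ and remove $u$ from $U'$.
> 4. In all other cases, leave $v$ unmatched.

**Lemma 4.** *Fix any arrival sequence, with type counts $c$, and any suggestions forming a matching $M_0$. Guard$(\lambda)$ is well defined, and its matching $M$ satisfies:*

1. *$\mathbb E(|M_0|-|M|)^+\le d(c,\lambda q)$.*
2. *The expected number of unmatched vertices in $U_\lambda$ is at most $\sum_{t\text{ crowded}}(\lambda q(t)-c(t))^+$.*
3. *$\mathbb E|M|\ge\mu(sq)-d(sq,c)$ for every $s\ge\lambda$.*

*Proof.* Uncrowded types use only vertices outside $U_\lambda$, so they do not interfere with the slots.

We claim that every subset of $U'$ always satisfies Hall's condition with respect to $W$. Initially this follows from Lemma 3(2) and $h(t)\ge|R_t|$. In particular, a set $B$ with exactly $|B|$ neighbors has a perfect matching to them. After it is frozen, any $B'\subseteq U'\setminus B$ retains at least $|B'\cup B|-|B|=|B'|$ neighbors. When freezing stops, every nonempty subset of $U'$ has a spare neighbor. Removing one slot in step 3 therefore preserves the condition.

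Next we check that the vertex $u$ suggested in step 3 is available. It lies in $U_\lambda$ because $t$ is crowded. It has not been frozen, since the slot of $v$ would have been frozen with it. It has not been used in an earlier step 3, since $M_0$ is a matching. So $u\in U'$.

Thus every vertex that fills a slot and is matched by $M_0$ is also matched by $M$. So are the first $|R_t|$ vertices of each uncrowded type. The expected number of remaining vertices of type $t$ is $(c(t)-\lambda q(t))^+$ if $t$ is crowded. Otherwise it is $(c(t)-y(t))^+\le(c(t)-\lambda q(t))^+$. This proves part 1.

At the end, the frozen edges and Hall's condition give a matching of all unmatched vertices of $U_\lambda$ into unfilled slots. A crowded type has $(\lambda q(t)-c(t))^+$ unfilled slots in expectation. This proves part 2.

Finally, $|U_\lambda|=\sum_{t\text{ crowded}}y(t)$, so
$$\mathbb E|M|\ge\sum_{t\text{ crowded}}\big(y(t)-(\lambda q(t)-c(t))^+\big)+\sum_{t\text{ uncrowded}}\min\{y(t),c(t)\}.$$
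For $s\ge\lambda$, each term is at least $\min\{y(t),sq(t)\}-(sq(t)-c(t))^+$. Lemma 3(3) now gives part 3. ∎

Part 1 charges only for vertices *in excess of* $\lambda q$. Predicted vertices that never arrive cost nothing in comparison with $M_0$.

### 2.2 Forecasting the Excess

Fix a candidate $\lambda$ with $k=k_\lambda\le n$. Fix a maximum fractional matching for $\lambda q$, and let $w(t)\in[0,1]$ be the fraction of the supply of $t$ that it uses, with $w(t)=0$ if $q(t)=0$. Since $\lambda\le N$, we have $\sum_t w(t)q(t)\ge\alpha$. The *targets* of $\lambda$ are the numbers
$$\alpha-\sum_tw(t)p(t)\qquad\text{and}\qquad\frac{\mathbb E\,d(c_s,\lambda q)}{s}\quad(s\in\Lambda,\ k/2\le s\le\lambda).$$
A target with $s>n$ is undefined, but the algorithm cannot know this. It computes an estimate for every listed $s$, and the *score* of $\lambda$ is the maximum of all the estimates. We call $\lambda$ *accurate* if every defined target is estimated within $\pm\tau^2$.

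**Lemma 5.** *The estimates can be computed from the first $k$ arrivals, without knowing $n$, so that $\lambda$ is accurate with probability at least $1-1/\log^2\lambda$, provided $\lambda$ is large enough in terms of $\tau$.*

*Proof.* Let $\varepsilon=\tau^2/3$. For the first target, replace $p$ by $c_k/k$ and apply (3). For the others, (3) shows that it suffices to estimate $d(c_s,\lambda q)$ within $\pm2\varepsilon s$. If $s\le k$, we compute it exactly.

Suppose $k<s\le n$, and condition on the set of the first $s$ arrivals. Let $H=\{t:\lambda q(t)\ge\varepsilon\}$, so that $|H|\le\lambda/\varepsilon$. Since $c_s$ is integral, the number
$$d'=\sum_{t\in H}(c_s(t)-\lambda q(t))^++\sum_{t\notin H}c_s(t)$$
is within $\varepsilon s$ of $d(c_s,\lambda q)$.

Define distributions $p',q'$ on $H$ and three extra symbols. On $H$, let $p'=c_s/\lambda$ and $q'=q$. On the extra symbols, let
$$p'=\Big(\sum_{t\notin H}\frac{c_s(t)}\lambda,\ 1-\frac s\lambda,\ 0\Big),\qquad q'=\Big(0,\ 0,\ \sum_{t\notin H}q(t)\Big).$$
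Then $\frac12L_1(p',q')=d'/\lambda+1-s/\lambda$.

As in [3, 4], we can simulate up to $k$ independent uniform samples from the first $s$ arrivals. Having used $i$ arrivals, repeat a uniformly random one of them with probability $i/s$, and otherwise use the next arrival. This reads only the first $k$ arrivals, so it can also be executed when $s>n$. Replacing each sample by the second extra symbol with probability $1-s/\lambda$, and mapping types outside $H$ to the first, gives samples from $p'$.

Pad the domain to size $\lceil\lambda/\varepsilon\rceil+3$, and apply Theorem 1 with accuracy $\varepsilon/\log\log\lambda$ and failure probability $1/\log^3\lambda$. This determines $d'$ within $\pm\varepsilon s$. The mean number of samples is $O_\tau(\lambda(\log\log\lambda)^3/\log\lambda)=o(k)$. More than $k$ are requested only with probability $e^{-\Omega(k)}$, in which case we output an arbitrary value. A union bound over the $O_\tau(\log\log\log\lambda)$ targets finishes the proof. ∎

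The series $\sum_{\lambda\in\Lambda,\,\lambda>1}1/\log^2\lambda$ converges. We can therefore fix $\lambda_0\ge\tau^{-2}$, depending only on $\tau$, with the following properties. For $\lambda\ge\lambda_0$, Lemma 5 applies, $k_\lambda$ is nondecreasing, and $k_\lambda\le\tau\lambda$. Moreover,
$$\Pr[\text{some candidate with }k_\lambda\le n\text{ is inaccurate}]\le\tau.\tag{5}$$
In the analysis we imagine that all these scores are computed, even after an acceptance.

**Lemma 6.** *Let $\lambda$ be an accurate candidate.*

1. *If $\lambda$ is the largest element of $\Lambda$ not exceeding $n$, and $L_1(p,q)\le\tau$, then its score is at most $3\tau$.*
2. *If $\lambda$ is accepted and $n<\lambda$, then $d(c^*,\lambda q)\le6\tau n$ and $n^*\ge\alpha n/2$.*
3. *If $\lambda$ is accepted and $n\ge\lambda$, then $\mathbb E\,d(c_s,sq)\le5\tau s$ for all $\lambda\le s\le n$. In particular, $d(p,q)\le5\tau$.*

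The expectation in part 3 is unconditional, so the conclusions of parts 2 and 3 are properties of the instance.

*Proof.* (1) We have $n-\lambda\le\tau n$, so $d(c^*,\lambda q)\le2\tau n$. For each type that occurs, convexity gives
$$(c_s(t)-\lambda q(t))^+\le\frac{c_s(t)}{c^*(t)}\,(c^*(t)-\lambda q(t))^+.$$
Hence $\mathbb E\,d(c_s,\lambda q)\le2\tau s$. The first target is at most $d(q,p)\le\tau$. So all estimates are at most $2\tau+\tau^2\le3\tau$.

In the other two parts, every defined target is at most $4\tau+\tau^2\le5\tau$.

(2) Let $s$ be the largest element of $\Lambda$ not exceeding $n$. Then $s\ge k/2$ and $n-s\le\tau n$, so
$$d(c^*,\lambda q)\le\mathbb E\,d(c_s,\lambda q)+n-s\le6\tau n.$$
The supply $w(t)\min\{c^*(t),\lambda q(t)\}$ can be matched completely and is at most $c^*(t)$. Therefore
$$n^*\ge\sum_tw(t)c^*(t)-d(c^*,\lambda q)\ge(\alpha-11\tau)n\ge\alpha n/2.$$

(3) Apply (2) to the target with $s=\lambda$. ∎

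### 2.3 Returning to the Baseline

In [3], Baseline takes over after a negligible prefix. Here it may take over after a constant fraction of the input. We therefore need to show that the matches made by Guard extend to a near-optimal matching of the true graph.

**Lemma 7.** *Let $\lambda\le m\le n$ and $\eta=\mathbb E\,d(c_m,mq)/m$. Run Guard$(\lambda)$ on the set $S_0$ of the first $m$ arrivals, and let $Z$ be the set of offline vertices it matches. Then*
$$\mathbb E\big[\,|Z|+\mu(G-S_0-Z)\,\big]\ge n^*-7\eta m-3\sqrt m.$$

*Proof.* For $S\subseteq V$ and $Y\subseteq U$, put $\Phi(S,Y)=|Y|+\mu(G-S-Y)$. This function is nondecreasing in $Y$ and changes by at most one when a vertex is added to either argument.

Let $\theta=m/n$, and let $S$ be a prefix of independent length $\mathrm{Bin}(n,\theta)$. Then $S$ contains each vertex independently with probability $\theta$, and $\mathbb E|S\triangle S_0|\le\sqrt m$. Let $c_S$ denote its type counts.

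For each uncrowded type $t$, choose a uniformly random maximum matching between the vertices of type $t$ and $R_t$, independently of the arrival order. Let $Q$ be the union of these matchings, and let $Q(S)$ be the set of partners of $S$. By (4), (1) and (2),
$$|U_\lambda|+\mathbb E|Q|\ge\sum_t\min\{c^*(t),y(t)\}\ge n^*-2\eta n.\tag{6}$$

Fix the reserves and the arrival order. For uncrowded $t$, the set $Z\cap R_t$ is a uniform subset of $R_t$ of size $\min\{c_m(t),|R_t|\}$. The set $Q(S_0)\cap R_t$ is no larger, and it is uniform given its size. Different types are independent, so we may couple the choices of Guard with $Q$ so that $Q(S_0)\subseteq Z$.

Put $Y=U_\lambda\cup Q(S)$. Lemma 4(2) gives $\mathbb E|U_\lambda\setminus Z|\le\mathbb E\,d(mq,c_m)=\eta m$. Hence
$$\mathbb E\,\Phi(S_0,Z)\ge\mathbb E\,\Phi(S,Y)-\eta m-2\sqrt m.\tag{7}$$

Now condition on $Q$ only. Fix a maximum matching of $G$, and let $O_t$ be the set of offline vertices it assigns to type $t$. With $a_t=|O_t\setminus Y|$ and $b_t=c^*(t)-c_S(t)$, we have
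$$\mu(G-S-Y)\ge\sum_t\min\{a_t,b_t\}.$$
Both $a_t$ and $b_t$ have mean at least $(1-\theta)|O_t\setminus U_\lambda|$. Each is a constant minus a $\mathrm{Bin}(j,\theta)$ variable with $j\le c^*(t)$. By Jensen's inequality, the mean absolute deviation of $\mathrm{Bin}(j,\theta)$ is nondecreasing in $j$. So the expected amount by which each falls short of its mean is at most $\frac12\mathbb E|c_S(t)-\theta c^*(t)|$. Consequently,
$$\mathbb E\min\{a_t,b_t\}\ge(1-\theta)|O_t\setminus U_\lambda|-\mathbb E|c_S(t)-\theta c^*(t)|.$$
Sum over $t$, add $\mathbb E|Y|=|U_\lambda|+\theta|Q|$, and average over $Q$. This gives
$$\mathbb E\,\Phi(S,Y)\ge(1-\theta)n^*+\theta\big(|U_\lambda|+\mathbb E|Q|\big)-\mathbb E\|c_S-mp\|_1.$$
The triangle inequality through $c_m$ and $mq$ bounds the last expectation by $\sqrt m+4\eta m$. Combining this with (6) and (7) proves the lemma. ∎

### 2.4 Proof of Theorem 2

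The condition $\hat n\ge\alpha n$ is equivalent to $n\le N$.

Suppose a candidate $\lambda$ is accepted at time $k$, and $\lambda\le n\le k+N$. If $j$ matches were made in Phase 1, deleting their offline endpoints lowers $\mu(nq)$ by at most $j$. Guard receives the counts $c^*-c_k$. For every arrival order and all suggestions, Lemma 4(3) with $s=n$ therefore gives
$$\mathbb E|M|\ge\hat n-n\,d(p,q)-k,\tag{8}$$
where the expectation is over the choices of Guard.

**Part 1.** For large $n$, the largest element of $\Lambda$ not exceeding $n$ is a candidate. By Lemmas 5 and 6(1), with probability $1-o(1)$ either it or a smaller candidate is accepted. Then (8) holds with $k=o(n)$. Since $n^*\le\hat n+n\,d(p,q)$ and $\hat n\ge\alpha n$, the ratio is at least
$$\frac{\alpha-d(p,q)}{\alpha+d(p,q)}-o(1)=1-\frac{2L_1(p,q)}{2\alpha+L_1(p,q)}-o(1).$$

For the other two parts, suppose that an accurate candidate $\lambda$ is accepted at time $k$, and condition on the history up to that time. There are three cases.

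**Case 1: $n<\lambda$.** In Phase 1 the algorithm agrees with $\mathcal A$, so later suggestions avoid the deleted vertices. Lemmas 4(1) and 6(2) give
$$\mathbb E(|M_{\mathcal A}|-|M|)^+\le6\tau n\le12(\tau/\alpha)n^*.$$

**Case 2: $\lambda\le n\le k+N$.** By (8), (1) and Lemma 6(3), we have $\mathbb E[n^*-|M|]\le11\tau n$. Since $n\le2N$, we also have $\hat n\ge\alpha n/2$ and $n^*\ge\hat n-5\tau n\ge\alpha n/4$. Thus
$$\mathbb E[n^*-|M|]\le44(\tau/\alpha)n^*.$$

**Case 3: $n>k+N$.** Apply Lemma 7 with $m=N$ to the graph left after Phase 1. A uniform $N$-subset of its online vertices can be obtained from a uniform $N$-subset of $V$ by replacing at most $k$ elements. Lemma 6(3) therefore gives $\eta\le5\tau+k/N\le6\tau$.

The number of matches in Phase 1, plus the optimum of this graph, is at least $n^*-k$. Also $k\le\tau N$ and $\sqrt N\le\tau N$. So the number of matches in Phases 1 and 2, plus the optimum left for Phase 3, is at least $n^*-46\tau N$ in expectation.

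The arrivals in Phase 3 are in uniform order given the past, and $n^*\ge\mu(Np)\ge(\alpha-5\tau)N$. Hence
$$\mathbb E|M|\ge\beta(n^*-46\tau N)\ge(\beta-O(\tau/\alpha))n^*.$$

**Part 2.** If nothing is accepted, then $M=M_{\mathcal A}$. By (5), inaccurate acceptances contribute at most $\tau n^*$ to the expected loss. Otherwise Case 1 or Case 2 applies, and in Case 2 we use $|M_{\mathcal A}|\le n^*$.

**Part 3.** For $n\le N$ this follows from part 2. Let $n>N$. The performance of $\mathcal A$ might be correlated with acceptance, which is why the threshold $z$ is random.

All targets are now defined. Let $\sigma$ be the minimum, over the candidates, of the largest target, with $\sigma=\infty$ if there are no candidates. The event $|z-\sigma|\le\tau^2$ has probability at most $2\tau$. Fix any other value of $z$ and use (5).

- If $z<\sigma-\tau^2$, then with probability at least $1-\tau$ nothing is accepted. So $\mathbb E|M|\ge\mathbb E|M_{\mathcal A}|-\tau n^*\ge(\beta-\tau)n^*$.
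- If $z>\sigma+\tau^2$, then with probability at least $1-\tau$ an accurate candidate is accepted, and Case 2 or Case 3 applies. ∎

## 3 Removing the Assumption on the Predicted Matching Size

An algorithm that does not need the horizon can be run on a filtered input of unknown length. We use this to discard the parts of the graph that any greedy algorithm fills early. What remains has a predicted matching of linear size.

**Theorem 8.** *For every online algorithm $\mathcal A$, there is an online algorithm that receives $q$, uses $n$ only if $\mathcal A$ does, and satisfies*
$$\mathbb E|M|\ge\mathbb E|M_{\mathcal A}|-o(n^*)\ \text{ on every instance},\qquad\mathbb E|M|\ge(1-o(1))\,n^*\ \text{ if }p=q.$$
*The asymptotics are for $n^*\to\infty$, uniformly in $q$, $n$ and $U$. In particular, there is a horizon-oblivious algorithm that is $(1-o(1))$-consistent and $(\beta-o(1))$-robust.*

To *follow* a simulated algorithm means to take its suggested partner if that partner is free, and otherwise any free neighbor. The result is a maximal matching, even if we change which algorithm we follow. Every offline vertex suggested while we follow an algorithm ends up matched. The next lemma bounds the loss from suggestions made before we start to follow it.

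**Lemma 9.** *Let $1/\varepsilon$ be an integer and $T\le\varepsilon^2n$. There is a function $X$ of the arrival order with $\mathbb EX\le3\varepsilon n^*$ and the following property. For every matching $M'$ of the first $T$ arrivals and every maximal matching $M$ of $G$, at most $X$ offline vertices are covered by $M'$ but not by $M$.*

*Proof.* Take a maximal family of disjoint stars, each with an offline center and $1/\varepsilon$ leaves. Let $C$ be the set of centers, so $|C|\le n^*$. If $M$ misses a center, it covers all of that center's leaves. Hence $M$ misses at most $\varepsilon n^*$ centers.

Let $V'$ be the set of online vertices with a neighbor outside $C$. It contains at most $n^*/\varepsilon$ leaves. Take a maximal matching between the non-leaves and $U\setminus C$. Every non-leaf in $V'$ is adjacent to one of its at most $n^*$ offline endpoints, and each such endpoint has fewer than $1/\varepsilon$ non-leaf neighbors. Thus $|V'|\le2n^*/\varepsilon$.

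Let $X$ be $\varepsilon n^*$ plus the number of vertices of $V'$ among the first $T$ arrivals. ∎

*Proof of Theorem 8.* We first fix $\varepsilon=1/b$, for an integer $b\ge25$, and prove both bounds with error $O(\varepsilon)n^*$ when $n^*$ is large in terms of $\varepsilon$.

**The algorithm.** Put
$$K=b^{2b},\qquad\alpha=\varepsilon^3/(2K),\qquad\tau=\varepsilon\alpha.$$
Draw $\xi$ uniformly from $\{0,\dots,b-1\}$. Initially follow $\mathcal A$. Start a new *epoch* after each arrival number $T=b^{2\xi}K^j$, for $j\ge0$.

For the epoch starting at $T$, let $\rho=\varepsilon^2T$, and take $U_\rho$ from Lemma 3. Call a type *relevant* if it has a neighbor outside $U_\rho$, and let $\pi$ be the total $q$-mass of the relevant types. Let $G'$ consist of $U\setminus U_\rho$ and the $n'$ relevant online vertices. Let $q'$ be $q$ conditioned on relevance.

Simulate Forecast-and-Guard on $G'$ from the beginning of the input, with prediction $q'$ and those suggestions of $\mathcal A$ that avoid $U_\rho$. Call this simulation $\mathcal B$. If $\pi=0$, let $\mathcal B$ simply copy these suggestions. During the epoch, follow $\mathcal B$ if both of the following conditions hold at time $T$, and follow $\mathcal A$ otherwise.

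- (C1) At most $2\varepsilon|U_\rho|$ vertices of $U_\rho$ are unmatched.
- (C2) At most $\pi T/\varepsilon$ relevant vertices have arrived.

A relevant type is not crowded at $\rho$. So $y(t)\ge\rho q(t)$, and its reserve avoids $U_\rho$. Writing $\mu'$ for the function $\mu$ on $U\setminus U_\rho$, we obtain for $\pi>0$ that
$$\mu'(n'q')\ge\min\{n',\rho\pi\}.\tag{9}$$

If the input ends before the first epoch, then $|M|\ge|M_{\mathcal A}|$ and $n\le K$. Otherwise consider the last epoch, for which $T<n\le KT$. The interval $(\varepsilon^2n,n]$ contains at most one power of $b^2$. So $T\le\varepsilon^2n$ with probability at least $1-\varepsilon$. Fix such a $\xi$, and take $X$ from Lemma 9.

If $\mathcal A$ is followed in the last epoch, then $|M|\ge|M_{\mathcal A}|-X$. If $\mathcal B$ is followed, then (C1) implies $|U_\rho|\le2n^*$, and
$$|M|\ge|U_\rho|+|M_{\mathcal B}|-4\varepsilon n^*-X.\tag{10}$$

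**Comparison with $\mathcal A$.** Let $D$ be the positive part of the number of suggestions given to $\mathcal B$ minus $|M_{\mathcal B}|$. Then $|U_\rho|+|M_{\mathcal B}|\ge|M_{\mathcal A}|-D$. It suffices to show that $\mathbb E[D\cdot\mathbf 1_{\text{(C2)}}]=O(\varepsilon)n^*$.

This is trivial if $\pi=0$, and it follows from Theorem 2(2) if $\mu'(n'q')\ge\alpha n'$. In the remaining case, (9) gives $n'>\rho\pi/\alpha=2K\pi T/\varepsilon$, and all candidates of $\mathcal B$ are smaller than $n'$.

If $n'\le\lambda_0$, there are no candidates and $D=0$. Otherwise, the number of relevant vertices among the first $T$ arrivals is hypergeometric with mean $\nu\ge n'/K>2\pi T/\varepsilon$. By Chebyshev's inequality, (C2) then has probability at most $4/\nu\le4K/\lambda_0\le\varepsilon$. Since $D\le n^*$, the claim follows.

**Consistency.** Let $c^*=nq$. By Markov's inequality, (C2) fails with probability at most $\varepsilon$.

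For (C1), Lemma 3(2) shows that each $B\subseteq U_\rho$ satisfies $|B|\le\sum y(t)$, where the sum is over the types crowded at $\rho$ and adjacent to $B$. These types have $c^*(t)\ge y(t)\,n/\rho$. By Hall's theorem, we can give every $u\in U_\rho$ its own set of $\lfloor n/\rho\rfloor$ neighbors of crowded type, with these sets pairwise disjoint.

In expectation, at least $\varepsilon^{-2}/2$ members of each set arrive by time $T$. By Chebyshev's inequality, fewer than $1/\varepsilon$ do so with probability at most $8\varepsilon^2$. Hence, with probability at least $1-8\varepsilon$, all but $\varepsilon|U_\rho|$ vertices have seen at least $1/\varepsilon$ members of their sets. If such a vertex is still unmatched, those members have all been matched, necessarily into $U_\rho$. This can happen for at most $\varepsilon|U_\rho|$ vertices, so (C1) holds.

Finally, if $\pi>0$, the prediction $q'$ is exact for $G'$, and $n'=\pi n\le\pi KT$. So (9) gives $\mu'(n'q')\ge\alpha n'$. Theorem 2(1) yields
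$$\mathbb E\big[\mu(G')-|M_{\mathcal B}|\big]\le\varepsilon n^*+O_\varepsilon(1),$$
where the last term covers small $n'$. The bound is trivial if $\pi=0$. Since $n^*\le|U_\rho|+\mu(G')$, inequality (10) gives $\mathbb E|M|\ge(1-O(\varepsilon))n^*-O_\varepsilon(1)$.

**Letting $\varepsilon$ tend to zero.** For each $i\ge2$, we now have an algorithm $\mathcal C_i$ that satisfies both bounds with error $n^*/i$ whenever $n^*\ge m_i$. We may assume that $m_{i+1}\ge(i+1)^im_i$.

Draw $a_i$ uniformly from $\{m_ii^j:0\le j<i\}$. Follow $\mathcal A$ initially. When the matching number of the revealed graph reaches $a_i$, simulate $\mathcal C_i$ from the beginning and follow it from then on. The last algorithm followed depends only on $n^*$ and the thresholds. If it is $\mathcal C_j$, we lose at most $a_j$ against it.

Let $m_i\le n^*<m_{i+1}$ with $i\ge3$. The last algorithm is $\mathcal C_{i-1}$ or $\mathcal C_i$. We have $a_{i-1}\le n^*/i$, and $a_i\in(n^*/i,n^*]$ with probability at most $1/i$. The total error is therefore $O(n^*/i)=o(n^*)$. ∎

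## 4 The Cost of Tolerating Errors

An algorithm that knows $n$ can distinguish error at most $\tau$ from error at least $\alpha$ after $o(n)$ arrivals. It can therefore tolerate the former and still perform like Ranking on the latter. Without the horizon this is impossible, and the order of the loss in Theorem 2(2) is optimal.

**Theorem 10.** *Let $0<\alpha\le1/2$ and $0<\tau\le\alpha/25$. Suppose a horizon-oblivious algorithm has ratio at least $0.999$ on all sufficiently large instances with $\hat n\ge\alpha n$ and $L_1(p,q)\le\tau$. Then there are arbitrarily large instances with $\hat n\ge\alpha n$ and $L_1(p,q)\ge\alpha$ on which its expected matching size is smaller than that of Ranking by $\Omega(\tau/\alpha)\,n^*$.*

The bound in Theorem 2(1) implies the hypothesis whenever $\tau<\alpha/1000$.

*Proof.* The offline side consists of $u_1,\dots,u_m$ and a pool $P$ of $m$ further vertices. Take one online vertex $v_i$ of type $P\cup\{u_i\}$ for each $i$, together with $m$ vertices of type $P$. Add isolated vertices to reach $n_0=\lceil m/\alpha\rceil$ online vertices, and let $q$ be the resulting distribution. Then $\mu(nq)=2m\min\{1,n/n_0\}\ge\alpha n$ for all $n\le n_0+m$.

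For the *long instance*, add a vertex $v_i'$ of type $\{u_i\}$ independently for each $i$ with probability $\eta=\tau/(3\alpha)$. Its optimum is $2m$, and with probability $1-o(1)$ its error is at most $\tau$. So the algorithm leaves at most $0.002m+o(m)$ offline vertices unmatched in expectation.

Generate the order by independent uniform arrival times in $[0,1]$. The *short instance* consists of the vertices that arrive by time $\theta=1/100$. Given this set, its order is uniform. A horizon-oblivious algorithm treats it exactly as it treats the prefix of the long instance.

Let $A_i$ be the event that, by time $\theta/2$, the vertex $v_i$ has been matched to $u_i$ and no vertex $v_i'$ has appeared. Suppose $v_i$ arrives by time $\theta/2$, the vertex $v_i'$ does not exist, and $A_i$ fails. Then $u_i$ is never matched. Hence
$$\sum_i\Pr[A_i]\ge\tfrac\theta2(1-\eta)m-0.002m-o(m)\ge\theta m/4.$$
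Given $A_i$, the vertex $v_i'$ exists and arrives in $(\theta/2,\theta]$ with probability at least $\eta\theta/2$. It then stays unmatched. So on the short instance the algorithm misses at least $\eta\theta^2m/8$ non-isolated online vertices in expectation.

Ranking gives the offline vertices independent uniform ranks in $[0,1]$ and always takes the free neighbor of lowest rank. With probability $1-o(1)$, the pool has more vertices of rank at most $3\theta$ than it has neighbors in the short instance. In that event all these neighbors are matched, each to a vertex of rank at most $3\theta$. The vertex $v_i'$ is then missed only if both $v_i$ and $v_i'$ are present and $u_i$ has rank at most $3\theta$. So Ranking misses at most $3\eta\theta^3m+o(m)$ non-isolated vertices in expectation.

Since $3\theta<1/8$, the expected gap is $\Omega(\eta m)$. With probability $1-o(1)$, at least $0.9m$ of the $v_i$ are absent from the short instance, which gives $L_1(p,q)\ge1.8m/n_0\ge\alpha$. By averaging, some short instance has both properties. Its optimum is at most $2m$. ∎

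If robustness $1-1/e$ is enough, Lemma 3 gives smoothness for all errors without any test.

**Proposition 11.** *There is a horizon-oblivious algorithm that is $(1-1/e)$-robust and satisfies $\mathbb E|M|\ge\hat n-\frac n2L_1(p,q)$ for every arrival order. In particular, it is exactly $1$-consistent.*

*Proof.* Sample the reserves. Give each type $t$ a fixed preference list of its neighbors that starts with $R_t$, and match every arrival to its first free choice. At least $\min\{c^*(t),|R_t|\}$ vertices of $R_t$ end up matched, so (4) gives the stated bound. In random order this algorithm is random serial dictatorship. For arbitrary fixed preference lists, it matches at least $(1-1/e)n^*$ vertices in expectation [2, 12]. ∎

## 5 Conclusions

Near-perfect consistency and the robustness of the baseline can be achieved from a predicted distribution of types alone. Neither the horizon nor a matching of linear size is needed. The horizon matters when a constant prediction error must be tolerated: without it, the loss against the baseline is $\Theta(\tau/\alpha)\,n^*$ for small $\tau/\alpha$.

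Two questions remain. First, Theorem 10 compares algorithms on individual instances, so it does not exclude constant tolerance together with *worst-case* ratio $\beta-o(1)$. Second, the error terms in Theorem 8 vanish very slowly, and we do not know their best possible rate.
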